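# The best choice of Bregman divergences for the nonlinear primal-dual hybrid gradient method, with applications to matrix games

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear primal-dual hybrid gradient (PDHG) method lets its user choose two Bregman divergences, and this choice sets the constant in its $O(1/K)$ rate. We determine how small that constant can be made. Fix a matrix and two compact convex sets in finite dimensions. Let the divergences and two constant stepsizes depend arbitrarily on them, and measure the duality gap of the averaged iterates in the worst case over the two convex terms of the problem. We prove that the best constant equals, up to absolute factors, a quantity defined by martingales in the two sets.

We then evaluate this quantity on simplices. For an $n\times n$ matrix with independent entries uniform on $[-1,1]$, the model in the experiments of Darbon and Langlois, the constant is with high probability of order $\sqrt n$ for the best quadratic divergences, $\log n$ for relative entropy, and $\sqrt{\log n}$ for the best divergences. On certain sign matrices, by contrast, no divergence improves on relative entropy by more than an absolute factor. Finally, over matrices with entries in $[-1,1]$ whose columns and rows have sequential fat-shattering dimensions at most $\alpha^{-p}$ and $\alpha^{-q}$, the constant is uniformly bounded if and only if $p+q<2$. Our divergences come from a variational formula, and we do not claim that their proximal steps are cheap.

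**Keywords:** Primal-dual hybrid gradient methods, Bregman divergences, lower bounds, martingales, matrix games.

## 1 Introduction

### Overview

The nonlinear PDHG method solves saddle-point problems
$$\min_x\max_y\ \mathcal L(x,y):=g(x)+\langle y,Ax\rangle-h^*(y)\tag{1}$$
by alternating two proximal steps. Each step uses the Bregman divergence of a convex function, which we call a kernel. Darbon and Langlois [7] analyze the method in reflexive Banach spaces, and their applications rest on choosing the norms and kernels to suit the problem. Their analysis covers every admissible choice, but it does not say how good the best choice is.

Matrix games show what is at stake. Let $x$ and $y$ range over simplices, and let $A$ be $m\times n$ with entries in $[-1,1]$. With Euclidean kernels, the duality gap after $K$ iterations is $O(\|A\|_{2,2}/K)$. With entropy it is $O(\sqrt{\log m\log n}/K)$. Passing from the first choice to the second can thus replace a polynomial factor by a logarithmic one. Could a third choice, tailored to $A$, remove the logarithm as well?

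The usual convergence bounds cannot settle this question. There are infinitely many norms and kernels to try, and the method might converge with stepsizes that those bounds do not cover. We therefore study the actual worst-case performance of the iteration over all kernels and all constant stepsizes. On the random games used in [7, Section 6.2], it turns out that entropy can be beaten by a factor of order $\sqrt{\log n}$, and by no more.

### Related work

Chambolle and Pock proved the $O(1/K)$ rate for quadratic kernels in [5] and for general kernels in [6]. Our upper estimate for a given pair of kernels is theirs; see also [7, Proposition 3.1]. Quadratic kernels adapted to $A$ appear as preconditioners in [16]. They are related to the factorization norm $\gamma_2$, which has order $\sqrt n$ for random sign matrices [12]. The choice of norm and kernel for smooth minimization is studied in [9].

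The construction of convex functions from martingale inequalities is due to Pisier [15]. Srebro, Sridharan and Tewari [19] used it to obtain nearly optimal regularizers for online linear optimization, and Gatmiry, Schneider and Jegelka [10] removed a logarithmic loss. These are the closest precedents for our characterization. In their setting the set of losses prescribes the norm. In ours two norms must be found together, and they are constrained only through $A$.

Tsuchiya [20] proved that $\sqrt{\log m\log n}$ is the optimal regret of deterministic learning dynamics for a wide range of $m$ and $n$. Those dynamics do not know $A$, so his bound does not apply to kernels designed with knowledge of $A$. Our lower bounds, in turn, concern the PDHG iteration only. Methods of a different form can be faster, as shown by Sherman [18] for games between a box and a simplex, and by Karmarkar, O'Carroll and Sidford [11] for the number of matrix-vector products in matrix games.

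Daskalakis and Golowich [8] obtained the size-independent rate $\widetilde O(K^{-3/4})$ for binary games of bounded Littlestone dimension. Our size-independent bound uses Littlestone's optimal learner [14], the sequential fat-shattering dimension [17], and adaptations of the multiscale aggregation of [8] and the randomized covers and chaining of [1, 3].

### Our contributions

Section 2 defines the best constant $\Gamma(A)$, taken over all kernels and constant stepsizes and in the worst case over $g$ and $h^*$. Section 3 shows that, for every matrix and every pair of compact convex sets in finite dimensions, $\Gamma(A)$ is within absolute factors of a martingale quantity $G(A)$. No strong convexity or stepsize condition is assumed. Instead, we show that such conditions are forced by the $O(1/K)$ rate.

Section 4 applies this characterization to games on simplices with payoffs in $[-1,1]$.

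- For $64\le n\le m\le 2^{n^{1/3}}$, there is an $m\times n$ sign matrix on which entropy is optimal among all kernels, up to an absolute factor.
- For $n\times n$ matrices with independent uniform entries, $\Gamma(A)\asymp\sqrt{\log n}$ with high probability, whereas entropy gives order $\log n$.
- A family of sign matrices has bounded $\Gamma$ exactly when its rows and columns have bounded Littlestone dimension. For real payoffs with polynomially growing dimensions we find the exact threshold, including the boundary case.

Table 1 lists our notation. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\Delta_n$ | Probability simplex in $\mathbb R^n$ |
| $\operatorname{ri}X$, $X_0$ | Relative interior of $X$, and linear span of $X-X$ |
| $D_\phi(x,x')$ | $\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$ |
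| $\Omega_\phi$ | $\sup\phi-\inf\phi$ |
| $\mathcal H_n$ | Negative entropy on $\Delta_n$ |
| $\Vert A\Vert_{2,2}$, $\Vert A\Vert_F$ | Spectral and Frobenius norms |
| $a\asymp b$ | $cb\le a\le Cb$ |

## 2 Setup

Fix a matrix $A\in\mathbb R^{m\times n}$ and compact convex sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, each with more than one point. Given kernels $\phi,\psi$ and stepsizes $\tau,\sigma>0$, the basic method of [7] is
$$\begin{aligned}x_{k+1}&=\arg\min_x\Big\{g(x)+\langle y_k,Ax\rangle+\tfrac1\tau D_\phi(x,x_k)\Big\},\\ y_{k+1}&=\arg\min_y\Big\{h^*(y)-\langle y,A(2x_{k+1}-x_k)\rangle+\tfrac1\sigma D_\psi(y,y_k)\Big\}.\end{aligned}\tag{2}$$
Its output is the average $(\bar x_K,\bar y_K)$ of iterates $1,\dots,K$, and its error is
$$\operatorname{Gap}_K=\sup_y\mathcal L(\bar x_K,y)-\inf_x\mathcal L(x,\bar y_K).$$

### Assumptions

- **(A1)** The kernels $\phi$ and $\psi$ are strictly convex and differentiable on $\operatorname{ri}X$ and $\operatorname{ri}Y$.
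- **(A2)** The functions $g$ and $h^*$ are proper, lower semicontinuous and convex. Their domains are compact subsets of $\operatorname{ri}X$ and $\operatorname{ri}Y$.
- **(A3)** The point $x_0$ minimizes $\phi$ over $\operatorname{dom}g$, and $y_0$ minimizes $\psi$ over $\operatorname{dom}h^*$.

The restriction to relative interiors makes (2) well defined for steep kernels such as entropy. The kernels we construct are smooth up to the boundary, and their guarantees hold for all closed domains in $X$ and $Y$.

Define
$$\kappa(\phi,\psi,\tau,\sigma)=\sup_{K\ge1}\ \sup_{g,h^*}\ K\operatorname{Gap}_K,$$
$$\Gamma(A;\phi,\psi)=\inf_{\tau,\sigma}\kappa(\phi,\psi,\tau,\sigma),\qquad \Gamma(A)=\inf_{\phi,\psi}\Gamma(A;\phi,\psi).$$
The kernels and stepsizes may thus depend on $A$, $X$ and $Y$, but not on $g$, $h^*$ or $K$.

A *martingale in $X$* is a finite sequence $x_t=x_{t-1}+\varepsilon_tu_t\in X$, $1\le t\le T$. Here $x_0$ is deterministic, the $\varepsilon_t$ are independent uniform signs, and $u_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. The *variation* of a seminorm on $X_0$ is
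$$V_X(\|\cdot\|)=\sup\ \mathbb E\sum_t\|u_t\|^2,$$
where the supremum is over all martingales in $X$. It is finite, because orthogonality of increments bounds the Euclidean variation by $\operatorname{diam}(X)^2$. By Minkowski's inequality, $\sqrt{V_X}$ is subadditive.

Two seminorms are *compatible* if
$$|\langle v,Au\rangle|\le\|u\|_X\|v\|_Y\qquad(u\in X_0,\ v\in Y_0).$$
We set
$$G(A)=\inf\sqrt{V_X(\|\cdot\|_X)\,V_Y(\|\cdot\|_Y)},$$
with the infimum over compatible pairs. This quantity is unchanged if we exchange the sets and transpose $A$.

A kernel is *1-strongly convex* for $\|\cdot\|$ if $D_\phi(x,x')\ge\frac12\|x-x'\|^2$. Fix $x^\circ\in\operatorname{ri}X$. For $0<\eta<1$, let $X_\eta=x^\circ+\eta(X-x^\circ)$, and let $x_\eta$ minimize $\phi$ on $X_\eta$. Define $Y_\eta$ and $y_\eta$ in the same way. The following lemma is a version of Pisier's argument [15].

**Lemma 2.1.** *Let $\|\cdot\|$ be a seminorm on $X_0$ with variation $V$.*

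*(a) If $\phi$ is 1-strongly convex for $\|\cdot\|$, then $\eta^2V\le2\max_{X_\eta}D_\phi(\cdot,x_\eta)\le2\Omega_\phi$.*

*(b) For every $\delta>0$ there is a 1-strongly convex kernel, smooth up to the boundary of $X$, with $\Omega_\phi\le2V+\delta$.*

The proof is in Appendix B.

## 3 The best constant of the nonlinear PDHG method

For nondegenerate segments $[x,x+u]\subset\operatorname{ri}X$ and $[y,y+v]\subset\operatorname{ri}Y$, write
$$a(x,u)=\langle\nabla\phi(x+u)-\nabla\phi(x),u\rangle,\qquad b(y,v)=\langle\nabla\psi(y+v)-\nabla\psi(y),v\rangle.$$

**Proposition 3.1.** *Assume (A1)–(A3).*

*(a) If $\phi$ and $\psi$ are 1-strongly convex for a compatible pair, then $\Gamma(A;\phi,\psi)\le4\sqrt{\Omega_\phi\Omega_\psi}$.*

*(b) Suppose that $\kappa=\kappa(\phi,\psi,\tau,\sigma)$ is finite. Then, for all $0<\eta<1$ and all segments as above,*
$$\max_{X_\eta}D_\phi(\cdot,x_\eta)\le\tau\kappa,\qquad\max_{Y_\eta}D_\psi(\cdot,y_\eta)\le\sigma\kappa,\tag{3}$$
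$$\tau\sigma\langle v,Au\rangle^2\le12\,a(x,u)\,b(y,v).\tag{4}$$

*(c) The best constant satisfies*
$$G(A)/7\le\Gamma(A)\le8\,G(A).$$

The proof is in Appendix C. Inequality (3) says that small steps are slow. Inequality (4) says that large steps make the method cycle on a problem posed on two segments.

**Remark 3.1 (Accelerated methods).** The same quantity limits the linear rate guaranteed in [7, Section 4.3]. Its contraction factor satisfies $(1-\theta)^2=\theta\gamma_g\gamma_{h^*}/\|A\|_{\rm op}^2$, where $\gamma_g$ and $\gamma_{h^*}$ are the moduli of strong convexity relative to the kernels. Normalize the kernels and norms so that $\Omega_\phi=\Omega_\psi=1$. Lemma 2.1(a) gives $\|A\|_{\rm op}\ge G(A)/2$. Hence $1-\theta\le2\sqrt{\gamma_g\gamma_{h^*}}/G(A)$ for every choice of norms.

## 4 Applications to matrix games

From now on $X=\Delta_n$, $Y=\Delta_m$, and the entries of $A$ lie in $[-1,1]$. Pinsker's inequality and Proposition 3.1(a) give the benchmark
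$$\Gamma(A;\mathcal H_n,\mathcal H_m)\le4\sqrt{\log m\log n}.\tag{5}$$

Consider a complete binary tree whose internal nodes each carry a row $i$ and a level $s\in\mathbb R$. A set $W$ of columns *$\alpha$-shatters* the tree if every path from the root to a leaf has a witness $j\in W$. A witness must satisfy $A_{ij}\ge s+\alpha$ wherever the path turns right, and $A_{ij}\le s-\alpha$ wherever it turns left.

Let $d_\alpha(W)$ be the largest depth of an $\alpha$-shattered tree, with $d_\alpha(\varnothing)=-1$. We write $d_\alpha(A)$ when $W$ contains all columns. This is the sequential fat-shattering dimension, and it is at most $\log_2n$. For a sign matrix and $\alpha\le1$, it is the Littlestone dimension.

### 4.1 Lower bounds for all kernels

**Proposition 4.1.**

*(a) For every $A$ and $0<\alpha\le1$,*
$$\Gamma(A)\ge\tfrac1{14}\Big(\alpha\sqrt{\max\{d_\alpha(A),d_\alpha(A^\top)\}}-1\Big).$$

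*(b) If $64\le n\le m\le2^{n^{1/3}}$, there is an $m\times n$ sign matrix with*
$$\Gamma(A)\ge\tfrac1{60}\sqrt{\log_2m\,\log_2n}.$$

The proof is in Appendix D. By (b), the benchmark (5) cannot be improved in general, even if the kernels are designed for the matrix.

### 4.2 Random payoff matrices

Let $\Gamma_{\rm quad}(A)$ be the infimum of $\Gamma(A;\phi,\psi)$ over quadratic kernels. It describes the linear PDHG method with the best full-matrix preconditioners.

**Proposition 4.2.** *Let $A$ be $n\times n$, with independent mean-zero entries in $[-1,1]$.*

*(a) If $n\ge9$, then $\Gamma(A)\le C\sqrt{\log n}$ with probability at least $1-1/n$.*

*(b) If the entries are uniform on $[-1,1]$ or on $\{-1,1\}$, then with probability tending to one,*
$$\Gamma_{\rm quad}(A)\asymp\sqrt n,\qquad\Gamma(A;\mathcal H_n,\mathcal H_n)\asymp\log n,\qquad\Gamma(A)\asymp\sqrt{\log n}.$$

The proof is in Appendix E. Its main observation is that a random matrix can strongly couple a widely spread vector only with a sparse one. While a martingale stays spread, few rows ever become correlated under it. Those rows can be charged to a Euclidean norm, and all others to entropy.

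### 4.3 Constants independent of the size of the game

For $p>0$, put $\Lambda_p(A)=\sum_{r\ge1}2^{-pr}d_{2^{-r}}(A)$.

**Proposition 4.3.** *Let $p,q>0$.*

*(a) If $p+q=2$, then $\Gamma(A)\le C_p\sqrt{\Lambda_p(A)\Lambda_q(A^\top)}$, where $C_p$ depends only on $p$.*

*(b) If $A$ is a sign matrix whose columns and rows have Littlestone dimensions $d$ and $d^*$, then*
$$\tfrac1{14}\big(\sqrt{\max\{d,d^*\}}-1\big)\le\Gamma(A)\le C\sqrt{dd^*}.$$

*(c) Consider all matrices with $d_\alpha(A)\le\alpha^{-p}$ and $d_\alpha(A^\top)\le\alpha^{-q}$ for every $\alpha\in(0,1]$. The supremum of $\Gamma$ over this class is finite if and only if $p+q<2$.*

The proof is in Appendix F.

**Remark 4.1.** Both orders in (b) occur. Random sign matrices attain the lower one, by Proposition 4.2. The matrices of Proposition 4.1(b) attain the upper one.

## 5 Discussion

Proposition 3.1 reduces the search for the best Bregman divergences to an inequality for martingales. For matrix games, it shows that entropy is optimal in the worst case but not on random payoffs. It also shows that a constant independent of the size of the game is possible only under combinatorial restrictions on both players.

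These results have three limitations. They concern iteration (2) with constant stepsizes. They take the worst case over $g$ and $h^*$, so a particular regularized game may be much easier. Finally, our kernels are defined by a supremum over martingales, and the constant in Proposition 4.2(a) is large, so we claim no gain in running time. It remains open whether a kernel with an inexpensive proximal step can attain the order $\sqrt{\log n}$ on random games.

# Appendices

## A Facts from convex analysis and probability

**Fact A.1.** A martingale in $\Delta_n$ satisfies $|u_t|\le x_{t-1}$ coordinatewise. For $\omega(s)=s\log s$ and $|u|\le s$, the power series of $\omega$ gives
$$\omega(s+u)+\omega(s-u)-2\omega(s)\ge u^2/s,\tag{6}$$
with the convention $0/0=0$. Put $\chi_t^2=\sum_ju_t(j)^2/x_{t-1}(j)$. Telescoping (6) and applying Cauchy–Schwarz give
$$\mathbb E\sum_t\chi_t^2\le2\log n,\qquad V_{\Delta_n}(\|\cdot\|_1)\le2\log n.$$

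For $1<p\le2$, we have $\frac12(\|x+u\|_p^2+\|x-u\|_p^2)\ge\|x\|_p^2+(p-1)\|u\|_p^2$; see [2]. Therefore $V_{\Delta_n}(\|\cdot\|_p)\le1/(p-1)$.

**Fact A.2.** If an $a\times s$ matrix $B$ has independent mean-zero entries in $[-1,1]$, then
$$\mathbb P(\|B\|_{2,2}>2t)\le9^{a+s}e^{-t^2/2}.$$
This follows from Hoeffding's inequality applied on $1/4$-nets of the two unit spheres.

**Fact A.3** (as in [4]). Order the entries of a vector $z$ by decreasing magnitude, and cut them into consecutive blocks $z^0,z^1,\dots$ of size $R$. Then
$$\|z^0\|_2\le\sqrt R\,\|z\|_\infty,\qquad\sum_{i\ge1}\|z^i\|_2\le\|z\|_1/\sqrt R.$$
The second inequality holds because $\|z^i\|_\infty\le\|z^{i-1}\|_1/R$.

## B Proof of Lemma 2.1

**Part 1.** Shrinking a martingale in $X$ toward $x^\circ$ gives a martingale $(x'_t)$ in $X_\eta$ with increments $\eta u_t$. Then
$$\mathbb E\big[D_\phi(x'_t,x_\eta)-D_\phi(x'_{t-1},x_\eta)\big]=\mathbb E D_\phi(x'_t,x'_{t-1})\ge\tfrac12\eta^2\,\mathbb E\|u_t\|^2.$$
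Summing over $t$ proves the first inequality in (a). The second follows from the optimality of $x_\eta$.

**Part 2.** Let $U(x)\in[0,V]$ be the supremum of $\mathbb E\sum_t\|u_t\|^2$ over martingales that start at $x$. Prepending one step gives
$$U(x)\ge\|u\|^2+\tfrac12\big(U(x+u)+U(x-u)\big)\qquad(x\pm u\in X).$$
Thus $U$ is bounded and midpoint concave, and so it is continuous on $\operatorname{ri}X$.

Let $\varrho$ be a smooth probability density with compact support in $\operatorname{ri}X$, and set
$$\phi(x)=-2\int U\Big(\frac{x+z}2\Big)\varrho(z)\,dz+\delta'\|x\|_2^2.$$
This function is strictly convex on $X$ and smooth near $X$ in its affine hull. It satisfies $\phi(x+u)+\phi(x-u)-2\phi(x)\ge\|u\|^2$, so its Hessian dominates $\|\cdot\|^2$. For small $\delta'>0$ we have $\Omega_\phi\le2V+\delta$. ∎

## C Proof of Proposition 3.1

The argument has four parts: the upper estimate, inequality (3), inequality (4), and the lower estimate.

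**Part 1.** This is the argument of [6]. Take $\tau\sigma=1$, write $z=(x,y)$, and put
$$\Phi(z)=\phi(x)/\tau+\psi(y)/\sigma-\langle y,Ax\rangle.$$
Compatibility and strong convexity give $0\le D_\Phi\le2(D_\phi/\tau+D_\psi/\sigma)$. The optimality conditions of the two steps in (2) add up to
$$\begin{aligned}\mathcal L(x_{k+1},y)-\mathcal L(x,y_{k+1})&\le\langle\nabla\Phi(z_{k+1})-\nabla\Phi(z_k),z-z_{k+1}\rangle\\&=D_\Phi(z,z_k)-D_\Phi(z,z_{k+1})-D_\Phi(z_{k+1},z_k).\end{aligned}$$
By (A3), $D_\phi(x,x_0)\le\Omega_\phi$ on $\operatorname{dom}g$, and similarly for $\psi$. Summation and Jensen's inequality yield
$$K\operatorname{Gap}_K\le2(\Omega_\phi/\tau+\Omega_\psi/\sigma).$$
The choice $\tau=\sqrt{\Omega_\phi/\Omega_\psi}$ proves (a). Lemma 2.1(b) then gives $\Gamma(A)\le8G(A)$.

**Part 2.** Fix $x\in X_\eta\setminus\{x_\eta\}$. For $0\le s\le1$, let $x(s)=x_\eta+s(x-x_\eta)$ and $f(s)=D_\phi(x(s),x_\eta)$. The derivative $f'$ increases continuously from $0$ to $\beta=f'(1)$.

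Let $h^*$ be the indicator function of a point $y^\circ\in\operatorname{ri}Y$. Let $g$ be infinite off the segment, and on it set
$$g(x(s))=-\langle y^\circ,Ax(s)\rangle-\frac{s\beta}{\tau K}.$$
The method starts at $s_0=0$ and produces $f'(s_k)=k\beta/K$ for $k\le K$. Hence, as $K\to\infty$,
$$K\operatorname{Gap}_K=\frac\beta\tau\Big(1-\frac1K\sum_{k=1}^Ks_k\Big)\longrightarrow\frac1\tau\int_0^\beta\big(1-(f')^{-1}(r)\big)\,dr=\frac{f(1)}\tau.$$
This proves the first inequality in (3). For the second, let $g$ be the indicator function of a point and argue in the same way.

**Part 3.** Suppose that (4) fails. After reversing one segment if necessary, we have $\gamma=\langle v,Au\rangle>0$. Choose positive integers $N,N'$ with
$$\frac{6a}{\tau\gamma}<\frac N{N'}<\frac{\sigma\gamma}{2b}.$$
Cut the two segments into $N$ and $N'$ equal pieces. The values of $a$ on the pieces sum to $a/N$, so one piece has value at most $a/N^2$. Likewise, one piece of the second segment has value at most $b/N'^2$. These two pieces have coupling $\gamma/(NN')$. Passing to them, we may assume that
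$$\tau\gamma>6a,\qquad\sigma\gamma>2b.$$

Take the segments as the domains of $g$ and $h^*$, and parametrize them by $s,t\in[0,1]$. By (A3), the starting point $(s_0,t_0)$ depends only on these domains. Choose $t_*\in\{1/3,2/3\}$ with $|t_0-t_*|\ge1/6$. Then choose $g$ and $h^*$ affine on the segments so that
$$\mathcal L=\gamma(s-\tfrac12)(t-t_*).$$

In the first step of (2), the derivative of the Bregman term has magnitude at most $a/\tau<\gamma/6$. So, whenever $|t_k-t_*|\ge1/6$, we get $s_{k+1}=0$ if $t_k>t_*$ and $s_{k+1}=1$ if $t_k<t_*$.

In the second step, the derivative of the Bregman term has magnitude less than $\gamma/2$. The number $2s_{k+1}-s_k-\frac12$ is at most $-\frac12$ if $s_{k+1}=0$, and at least $\frac12$ if $s_{k+1}=1$. Therefore $t_{k+1}=s_{k+1}$.

By induction, the iterates alternate between $(0,0)$ and $(1,1)$. Thus $\operatorname{Gap}_K=\gamma/12$ for every even $K$, contradicting $\kappa<\infty$.

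**Part 4.** Assume $\kappa<\infty$, and define
$$\|u\|_X=\sup_{y,v}\frac{|\langle v,Au\rangle|}{\sqrt{b(y,v)}},\qquad\|v\|_Y=\sup\{\langle v,Au\rangle:u\in X_0,\ \|u\|_X\le1\}.$$
By (4) and by the definitions,
$$\|u\|_X^2\le\frac{12}{\tau\sigma}\,a(x,u),\qquad\|v\|_Y^2\le b(y,v).$$
In particular, these are finite seminorms, and they are compatible.

Integrating the last two inequalities along segments shows that $12\phi/(\tau\sigma)$ and $\psi$ are 1-strongly convex for them. Lemma 2.1(a) and (3), with $\eta\to1$, give $V_X\le24\kappa/\sigma$ and $V_Y\le2\sigma\kappa$. Consequently $G(A)\le\sqrt{48}\,\kappa\le7\kappa$. ∎

## D Proof of Proposition 4.1

We first prove (a). We then build a family of matrices that gives (b) and is used again in Appendix F. Throughout, fix a compatible pair with variations $V_X$ and $V_Y$.

**Part 1.** Follow a uniformly random path in an $\alpha$-shattered tree of depth $d$. Let $x_t$ be the conditional law of its witness after $t$ turns. If $i_t$ is the row at the $t$-th node, then $(Au_t)_{i_t}\ge\alpha$.

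Put $v_t=(e_{i_t}-e_1)/2$. A one-step martingale shows that $\|v_t\|_Y^2\le V_Y$. Orthogonality of increments gives $\mathbb E\sum_t(Au_t)_1^2\le1$. By Minkowski's inequality,
$$\sqrt{V_XV_Y}\ge\Big(\mathbb E\sum_t\langle v_t,Au_t\rangle^2\Big)^{1/2}\ge\frac{\alpha\sqrt d-1}2.$$
Transposition and Proposition 3.1(c) complete the proof of (a).

**Part 2.** For positive integers $a$ and $r$, define a sign matrix $B_{a,r}$ as follows.

- A column is a triple $(j,\beta,\xi)\in\{1,\dots,r\}\times\{\pm1\}^a\times\{\pm1\}^a$.
- A row is a pair $(\omega,\zeta)\in\{\pm1\}^{a\times r}\times\{\pm1\}^a$.
- The entry is $\beta_s\omega_{s,j}$, where $s$ is the first index with $\xi_s\ne\zeta_s$. If there is no such index, $s=a$.

Take blocks $B_{a_k,r_k}$ and weights $\lambda_k>0$, for $1\le k\le M$, with $\sum_k\lambda_k\le1$. Let $A$ be the game in which each player chooses one action in every block and the payoffs are added with weights $\lambda_k$. We claim that
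$$G(A)\ge\frac12\sum_k\lambda_ka_k\sqrt{r_k}.\tag{7}$$

Fix an index $j_k$ in each block. The $x$-martingale starts from the uniform distribution on the remaining bits and reveals them block by block, in the order $\beta_1,\xi_1,\beta_2,\xi_2,\dots$. The $y$-martingale also starts from the uniform distribution. In each block it reveals $\omega_{1,1},\dots,\omega_{1,r},\zeta_1,\omega_{2,1},\dots$.

Let $u_{k,s}$ and $v_{k,s,l}$ be the increments at the bits $\beta_s$ and $\omega_{s,l}$ of block $k$. Couple the two martingales by setting $\xi=\zeta$ in every block, with all other bits independent. Choose the $j_k$ uniformly and independently of these bits.

Draw a column and a row independently from the two distributions just before the increments $u_{k,s}$ and $v_{k,s,j_k}$. Then $\langle v_{k,s,j_k},Au_{k,s}\rangle$ is the mean of $\beta_s\omega_{s,j_k}$ times their payoff. Blocks other than $k$ contribute zero, since they do not involve this bit $\beta_s$.

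In block $k$, the words $\xi$ and $\zeta$ agree before position $s$. With probability at least $1/2$ the deciding index is $s$, and then the product equals $\lambda_k$. A later deciding index contributes zero. Hence
$$\langle v_{k,s,j_k},Au_{k,s}\rangle\ge\lambda_k/2.$$

Put $U_k=\mathbb E\sum_s\|u_{k,s}\|_X^2$ and $W_k=\mathbb E\sum_{s,l}\|v_{k,s,l}\|_Y^2$. Since $j_k$ is independent of the $y$-martingale, compatibility and Cauchy–Schwarz give
$$\lambda_ka_k/2\le\sqrt{U_kW_k/r_k}.$$
We also have $\sum_kU_k\le V_X$ and $\sum_kW_k\le V_Y$. A second application of Cauchy–Schwarz proves (7).

**Part 3.** Use one block of weight one, with
$$a=\lfloor\tfrac13\log_2n\rfloor\ge2,\qquad r=\lfloor a^{-1}\log_2m\rfloor-1.$$
The hypotheses give $2\le r\le2^a$. Thus $B_{a,r}$ has $r4^a\le n$ columns and $2^{a(r+1)}\le m$ rows.

Pad it to an $m\times n$ sign matrix. Padding cannot decrease $G$, because a martingale in a face is a martingale in the simplex. Since $a\ge\frac16\log_2n$ and $ar\ge\frac13\log_2m$, inequality (7) and Proposition 3.1(c) prove (b). ∎

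## E Proof of Proposition 4.2

Parts 1–3 prove (a), and Part 4 proves (b). Set
$$L=\log n,\qquad k=\lceil L^2\rceil,\qquad R=\lceil140^2k^2L\rceil,\qquad p=1+1/\log k.$$

**Part 1. Properties of the random matrix.** Consider matrices $B$ of the following two kinds:

- the rows of $B$ are distinct rows of $A$;
- the rows of $B$ are the entrywise products of disjoint pairs of rows of $A$.

Consider the same constructions for $A^\top$. Each such matrix has independent mean-zero entries in $[-1,1]$.

For each kind, there are at most $n^{2a+s}$ ways to choose $a$ rows and $s$ columns. Apply Fact A.2 with $t^2=10(a+s)L$ and take a union bound. With probability at least $1-1/n$, every resulting $a\times s$ matrix has spectral norm at most
$$7\sqrt{(a+s)L}.\tag{8}$$
We work on this event. By Fact A.3, every such $B$ with $a$ rows and all $n$ columns satisfies
$$\|Bz\|_2\le70\sqrt{L(1+a/R)}\qquad\text{whenever }\|z\|_1\le8,\ \|z\|_\infty\le2/R.\tag{9}$$

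**Part 2. The main estimate.** Define the seminorm
$$Q(u)=\min_{u=u'+u''}\Big\{L^{-1/4}\max_{|I|\le k}\|(Au')_I\|_2+\|u''\|_1\Big\},$$
and let $V$ be its variation on $\Delta_n$. We show that $V\le C\sqrt L$.

Fix a martingale in $\Delta_n$, and let
$$H_t=\{j:\max_{s\le t}x_s(j)>1/R\}.$$
Let $u_t''$ be the restriction of $u_t$ to $H_{t-1}$, and put $u_t'=u_t-u_t''$. Let $z_0$ be $x_0$ with its entries in $H_0$ set to zero, and define $z_t=z_{t-1}+\varepsilon_tu_t'$.

Then $z_t$ is a martingale that agrees with $x_t$ outside $H_t$, and
$$0\le z_t\le2/R,\qquad|u'_t|\le z_{t-1}.$$
The nonnegative martingale $\|z_t\|_1$ starts at a value at most one. It therefore exceeds $4$ with probability at most $1/4$.

Stop the process when this first happens. The discarded steps contribute at most $V/4$ to $\mathbb E\sum_tQ(u_t)^2$. For the stopped process, $\|z_t\|_1\le8$ always, and $\|z_{t-1}\|_1\le4$ at every step that is taken.

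*Large coordinates.* The function $s\log(Rs)$ satisfies (6). It is nonnegative at the value with which a coordinate enters $H_t$, and it is at most $s\log R$ on $[0,1]$. Telescope each coordinate from its entry time. With Cauchy–Schwarz, this gives
$$\mathbb E\sum_t\|u''_t\|_1^2\le\mathbb E\sum_t\sum_{j\in H_{t-1}}\frac{u_t(j)^2}{x_{t-1}(j)}\le2\log R.\tag{10}$$

*Correlated rows.* The matrix $\Sigma_t=A\operatorname{diag}(z_t)A^\top$ is a martingale. We build an increasing family $\mathcal M_t$ of disjoint pairs of rows. At each time $t\ge0$, add pairs $\{i,i'\}$ of unused rows with $|\Sigma_t(i,i')|\ge1/k$ until none remain. Let $P_t$ be the set of used rows, and put $\mu=\mathbb E|\mathcal M_T|$.

Conditionally on the history when a pair is added, the expectation of $|\Sigma_T(i,i')|$ is at least $1/k$. Apply (9) to the products of the pairs in $\mathcal M_T$. This gives
$$\frac\mu k\le\mathbb E\sum_{\{i,i'\}\in\mathcal M_T}|\Sigma_T(i,i')|\le70\Big(\sqrt{L\mu}+\mu\sqrt{L/R}\Big).$$
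By the choice of $R$, the last term is at most $\mu/(2k)$. Hence $\mu\le140^2k^2L\le R$, and $\mathbb E|P_T|\le2R$.

Now telescope $(Az_t)_i^2$ from the time row $i$ enters $P_t$, and apply (9) to the rows in $P_T$:
$$\mathbb E\sum_t\|(Au'_t)_{P_{t-1}}\|_2^2\le\mathbb E\|(Az_T)_{P_T}\|_2^2\le3\cdot70^2L.\tag{11}$$

*The other rows.* Let $w$ be a Euclidean unit vector supported on at most $k$ rows outside $P_{t-1}$. On those rows, $\Sigma_{t-1}$ has diagonal entries at most $4$ and off-diagonal entries of magnitude less than $1/k$. Therefore
$$\langle w,Au'_t\rangle^2\le\langle w,\Sigma_{t-1}w\rangle\,\chi_t^2\le5\chi_t^2.$$
By Fact A.1, these bounds have total expectation at most $10L$.

Combining this with (10) and (11) yields
$$V\le C\sqrt L+4\log R+V/4.$$
Since $V$ is finite and $\log R\le C\sqrt L$, we obtain $V\le C\sqrt L$.

**Part 3. A compatible pair.** Let
$$N(u)=Q(u)+\|u\|_p+L^{1/4}\|u\|_2+L^{-1/4}\|u\|_1,$$
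and define $N'(v)$ in the same way from $A^\top$. By Part 2 and Fact A.1, both have variation at most $C\sqrt L$.

Write $u=u^h+u^\ell$, where $u^h$ keeps the $k$ entries of largest magnitude, and split $v$ likewise. Hölder's inequality gives $\|u^h\|_1\le e\|u\|_p$. We have
$$\langle v,Au\rangle=\langle v^h,Au\rangle+\langle v,Au^h\rangle-\langle v^h,Au^h\rangle+\langle v^\ell,Au^\ell\rangle.$$
By the definition of $Q$,
$$|\langle v^h,Au\rangle|\le\max\{L^{1/4}\|v\|_2,\ e\|v\|_p\}\,Q(u).$$
The second term is bounded symmetrically. The third has magnitude at most $e^2\|u\|_p\|v\|_p$. For the fourth, Fact A.3 with blocks of size $k$ and the bound (8) give
$$|\langle v^\ell,Au^\ell\rangle|\le\frac{7\sqrt{2kL}}k\|u\|_1\|v\|_1\le10L^{-1/2}\|u\|_1\|v\|_1.$$
Thus $|\langle v,Au\rangle|\le CN(u)N'(v)$, and so $G(A)\le C\sqrt L$. Proposition 3.1(c) proves (a).

**Part 4. The three orders.** Put $d=\lfloor\frac14\log_2n\rfloor$. For a given $\varepsilon\in\{\pm1\}^d$, each column satisfies $\varepsilon_iA_{ij}\ge1/2$ for all $i\le d$ with probability at least $n^{-1/2}$. So every pattern occurs, except with probability at most $ne^{-\sqrt n}$. On this event $d_{1/2}(A)\ge d$. Part (a) and Proposition 4.1(a) give $\Gamma(A)\asymp\sqrt L$.

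*Entropy.* Take $x^\circ$ and $y^\circ$ to be the barycenters. Letting $\eta\to1$ in (3) gives $\tau\kappa\ge L$ and $\sigma\kappa\ge L$.

By the preceding event, there are columns $j,j'$ such that $u=(e_j-e_{j'})/2$ and $v=(e_1-e_2)/2$ satisfy $\langle v,Au\rangle\ge1/2$. Apply (4) to infinitesimal segments in these directions. Let their base points tend to $(e_j+e_{j'})/2$ and $(e_1+e_2)/2$, where both second derivatives tend to one. We obtain $\tau\sigma\le48$, and hence $\kappa\ge L/7$. The matching upper bound is (5).

*Quadratic kernels.* By Fact A.2 and Hoeffding's inequality, with probability tending to one,
$$\|A\|_{2,2}\le7\sqrt n,\qquad\|A\|_F^2\ge n^2/4.$$
Euclidean kernels and Proposition 3.1(a) give $\Gamma_{\rm quad}(A)\le2\|A\|_{2,2}$.

Conversely, consider quadratic kernels with $\kappa<\infty$, whose Hessians define Hilbert norms $\|\cdot\|_\phi$ and $\|\cdot\|_\psi$. The barycenter minimizes the sum of squared distances to the vertices. So (3) implies
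$$\sum_j\|e_j-x^\circ\|_\phi^2\le2n\tau\kappa,\qquad\sum_i\|e_i-y^\circ\|_\psi^2\le2n\sigma\kappa.$$
By (4), the bilinear form of $A$ has norm at most $\sqrt{12/(\tau\sigma)}$ with respect to these Hilbert norms. It follows that the matrix $\widetilde A_{ij}=\langle e_i-y^\circ,A(e_j-x^\circ)\rangle$ has trace norm at most
$$\sqrt{12/(\tau\sigma)}\,\sqrt{2n\tau\kappa}\,\sqrt{2n\sigma\kappa}\le7n\kappa.$$

On the other hand, $\widetilde A$ is $A$ multiplied on each side by an orthogonal projection of corank one. Its trace norm is therefore at least
$$\frac{\|A\|_F^2-2\|A\|_{2,2}^2}{\|A\|_{2,2}}\ge cn^{3/2}.$$
Thus $\kappa\ge c\sqrt n$. ∎

## F Proof of Proposition 4.3

Part 1 constructs compatible seminorms by real interpolation [13]. Parts 2–4 bound their variations, and Part 5 proves (b) and (c). In Parts 1–4 we assume $p+q=2$ and abbreviate $d_r=d_{2^{-r}}(A)$.

**Part 1. The seminorms.** For $k\ge1$, let
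$$\|u\|_{(k)}=\min_{u'}\big\{\|u'\|_1+2^k\|A(u-u')\|_\infty\big\}.$$
Linear programming duality gives
$$\|u\|_{(k)}=\max\big\{\langle f,u\rangle:f=A^\top w,\ \|w\|_1\le2^k,\ \|f\|_\infty\le1\big\}.\tag{12}$$
Define $\|v\|_{(l)}$ in the same way from $A^\top$. These seminorms increase with their index and are bounded by the $\ell_1$ norm.

Let $u^k$ be a minimizer at index $k$, and set $u^0=0$. Since $\|Au\|_\infty\le\|u\|_{(1)}$, we have for all $k\ge1$
$$\|u^k-u^{k-1}\|_1\le2\|u\|_{(k)},\qquad\|A(u^k-u^{k-1})\|_\infty\le3\cdot2^{-k}\|u\|_{(k)}.$$
The same holds for $v^l$, and $\langle v^k,Au^k\rangle\to\langle v,Au\rangle$. Expanding in differences gives
$$|\langle v,Au\rangle|\le6\sum_{k,l\ge1}2^{-\max\{k,l\}}\|u\|_{(k)}\|v\|_{(l)}.$$
Now $2^{-\max\{k,l\}}\le2^{-pk/2}\,2^{-ql/2}\,2^{-\min\{p,q\}|k-l|/2}$. Young's convolution inequality therefore yields
$$|\langle v,Au\rangle|\le C_p\Big(\sum_k2^{-pk}\|u\|_{(k)}^2\Big)^{1/2}\Big(\sum_l2^{-ql}\|v\|_{(l)}^2\Big)^{1/2}.$$
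Let $V_k$ be the variation of $\|\cdot\|_{(k)}$ on $\Delta_n$. By symmetry and Proposition 3.1(c), statement (a) follows once we prove
$$\sum_k2^{-pk}V_k\le C_p\Lambda_p(A).\tag{13}$$

**Part 2. Messages.** Fix $k$ and a martingale. Put $\eta_t=\|u_t\|_{(k)}$ and $S=\mathbb E\sum_t\eta_t^2$, and assume $S>0$. Choose $f_t=A^\top w_t$ attaining (12) for $u_t$, as a function of $\varepsilon_{<t}$. Let $J=J(\varepsilon)$ be a column that maximizes $\sum_t\varepsilon_t\eta_tf_t(j)$. Then
$$S=\mathbb E\sum_t\varepsilon_t\eta_t\langle f_t,x_T\rangle\le\mathbb E\sum_t\varepsilon_t\eta_tf_t(J).\tag{14}$$

A *message* is a finite-valued sequence $Z=(Z_1,\dots,Z_T)$ with conditional law $P(z\mid\varepsilon)$. We say that it has *cost* at most $I$ if $\mathbb E\log(P/P')\le I$ for some reference law of the form
$$P'(z\mid\varepsilon)=\prod_tP'_t(z_t\mid\varepsilon_{<t},z_{<t}).$$
Costs of conditionally independent messages add. Sending $J$ at time one costs at most $\log n$.

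If $a_t$ is a function of $(\varepsilon_{<t},Z_{\le t})$, then
$$\mathbb E\sum_t\varepsilon_ta_t\le\Big(2I\,\mathbb E\sum_ta_t^2\Big)^{1/2}.\tag{15}$$
Indeed, under the reference law, $\exp(\lambda\sum_t\varepsilon_ta_t-\frac{\lambda^2}2\sum_ta_t^2)$ has mean at most one. Changing measure, applying Jensen's inequality and optimizing over $\lambda$ give (15).

**Part 3. Learners.** Fix $\alpha=2^{-r}$. For every nonempty set $W$ of columns and every row $i$, there is a prediction $s(W,i)$ such that both sets
$$W^\pm=\{j\in W:\pm(A_{ij}-s(W,i))>\alpha\}$$
have smaller $d_\alpha$ than $W$.

To see this, let $b$ be the largest of the entries $A_{ij}$, $j\in W$, for which $\{j\in W:A_{ij}\ge b\}$ has dimension $d_\alpha(W)$. Take $s(W,i)=b-\alpha$. Maximality of $b$ handles $W^+$. If $W^-$ had full dimension, the root $(i,b-\alpha)$ would give a deeper shattered tree. We also set $s(\varnothing,i)=0$.

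Take a large integer $N$, and schedule $N_t=\lceil N\eta_t^2\rceil$ trials at time $t$. Their expected total number $R$ satisfies $NS\le R\le2NS$ once $N$ is large. Let $\mu_t$ be the distribution on rows proportional to $|w_t|$, chosen arbitrarily if $w_t=0$.

A learner with parameters $r$ and $\delta\in(0,1]$ maintains a set $W$, initially all columns. It *errs at $i$* if $J\in W^+\cup W^-$. In each trial, with probability $d_r/(\delta R)$, it draws a row $i$ from $\mu_t$. If it errs there, it sends $i$ and the sign of the error, and replaces $W$ by the corresponding $W^\pm$. In all other cases it sends a blank. The set $W$ is determined by the symbols already sent.

Since $J$ stays in $W$, the learner sends at most $d_r$ nonblank symbols. Let $m_r$ be the $\mu_t$-measure of the rows at which it errs at the start of a trial. Then
$$\mathbb E\sum_{\rm trials}m_r\le\delta R.\tag{16}$$
If $d_r=0$, the learner never errs and its message has cost zero.

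Otherwise, use the reference law that sends a nonblank symbol with probability $d_r/R$, with its row drawn from $\mu_t$ and a uniform sign. We take $N$ large enough that $d_r/(\delta R)\le1/2$. The likelihood ratio is $2/\delta$ for a nonblank symbol and at most $e^{2d_r/R}$ for a blank. Thus the message costs at most
$$d_r\big(2+\log(2/\delta)\big).\tag{17}$$

**Part 4. Chaining.** Fix a final level $\ell_*$, and then take $N$ large. For each level $1\le\ell\le\ell_*$, run conditionally independent learners with
$$r=1,\dots,k+\ell,\qquad\delta=2^{-\ell}4^{-(k+\ell-r)}.$$
By (17), their joint cost is at most
$$I_\ell=3(1+\ell)E_{k+\ell},\qquad\text{where}\quad E_h=\sum_{r=1}^h(1+h-r)d_r.$$

In a given trial, let $s_r(i)$ be their predictions, and put $s_0=0$. Let $\hat a(i)$ be the sum over $r$ of the differences $s_r(i)-s_{r-1}(i)$, each clipped to $[-3\cdot2^{-r},3\cdot2^{-r}]$.

If no learner errs at $i$, nothing is clipped and $|\hat a(i)-A_{iJ}|\le2^{-k-\ell}$. If the first learner to err has index $r$, then $|\hat a(i)-A_{iJ}|\le2\cdot2^{-r}+6\cdot2^{-r}$.

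Estimate $f_t(J)$ by $\langle w_t,\hat a\rangle$, clipped to $[-1,1]$. The error is at most $\min\{2,2^{-\ell}+b\}$, where $b=8\sum_r2^{k-r}m_r$. Its square is at most $2\cdot4^{-\ell}+4b$. By (16), the squared errors have expected sum at most $66\cdot4^{-\ell}R$ over all trials.

Let $F_t^\ell$ be the average of these estimates over the trials at time $t$, or zero if there are none. Put $F_t^0=0$. Jensen's inequality and $\eta_t^2\le N_t/N$ give
$$\mathbb E\sum_t\eta_t^2\big(f_t(J)-F_t^\ell\big)^2\le144\cdot4^{-\ell}S\qquad(0\le\ell\le\ell_*).$$

In (14), write
$$f_t(J)=\sum_{\ell=1}^{\ell_*}(F_t^\ell-F_t^{\ell-1})+\big(f_t(J)-F_t^{\ell_*}\big).$$
The $\ell$-th difference is determined by a message of cost at most $2I_\ell$. The last term is determined by a message of cost at most $I_{\ell_*}+\log n$. Applying (15) to each term yields
$$\sqrt S\le72\sum_{\ell=1}^{\ell_*}2^{-\ell}\sqrt{I_\ell}+12\cdot2^{-\ell_*}\sqrt{2(I_{\ell_*}+\log n)}.$$
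The last term vanishes as $\ell_*\to\infty$, because $d_r\le\log_2n$.

Put $\beta=1+p/2$, so that $p<\beta<2$. Taking the supremum over martingales and applying Cauchy–Schwarz gives $V_k\le C_p\sum_{\ell\ge1}2^{-\beta\ell}E_{k+\ell}$. Hence
$$\sum_k2^{-pk}V_k\le C_p\sum_{\ell\ge1}2^{-(\beta-p)\ell}\sum_{h\ge1}2^{-ph}E_h\le C'_p\Lambda_p(A).$$
This proves (13), and with it (a).

**Part 5. Consequences and sharpness.** For a sign matrix, $\Lambda_1(A)=d$ and $\Lambda_1(A^\top)=d^*$. So (b) follows from (a) and Proposition 4.1(a).

If $p+q<2$, apply (a) with exponents $p'>p$ and $q'>q$ that sum to $2$. Both series are bounded uniformly over the class in (c).

Suppose instead that $p+q\ge2$. Decreasing the exponents only shrinks the class, so we may assume $p+q=2$. By symmetry we may also assume $p\le q$. In the construction of Appendix D, take
$$\lambda_k=c2^{-k},\qquad a_k=\lceil2^{pk}\rceil,\qquad r_k=\lceil2^{(q-p)k}\rceil\qquad(1\le k\le M),$$
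where $c\in(0,1)$ will depend only on $p$. Then (7) gives $G(A)\ge cM/2$, which is unbounded in $M$.

It remains to check that these matrices belong to the class. Given $\alpha$, let $h\ge0$ be the least integer with $c2^{-h}\le\alpha$. Two columns that agree in the first $h$ blocks differ by less than $2\alpha$ in every row. They cannot witness distinct paths of an $\alpha$-shattered tree. Hence $d_\alpha(A)=0$ if $h=0$, and otherwise
$$d_\alpha(A)\le\sum_{k\le h}(2a_k+\log_2r_k)\le C_p2^{ph}\le C_p(2c/\alpha)^p.$$
The same argument for rows gives $d_\alpha(A^\top)\le C_p(2c/\alpha)^q$. For small enough $c$, these bounds are at most $\alpha^{-p}$ and $\alpha^{-q}$ for every $M$. Proposition 3.1(c) completes the proof. ∎
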